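# Cone-Constrained Stochastic LQ Control in Any State Dimension via a Matrix Extended Riccati Equation, and Application to Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic linear–quadratic (LQ) control with a state of arbitrary dimension and a control confined to a closed cone, not necessarily convex. The coefficients are bounded and adapted to a Brownian filtration, and the cost is uniformly convex in the control. Hu and Zhou solved the scalar problem by two extended stochastic Riccati equations (ESREs) and left the multidimensional problem open. We introduce a matrix ESRE whose nonlinear term has rank at most one. It is coupled to the direction of the state and reduces to their equations in dimension one.

For every closed cone, each optimal control is a feedback generated by a solution of this equation, which also gives the optimal cost. For a convex cone, the equation has exactly one solution from every initial state. For an arbitrary cone and a given initial state, it has a solution generating the unique optimal control, unless the control weight lies in a σ-porous set. Exceptions do occur for every nonconvex cone in dimension two. We also show that the value function need not be a Lipschitz function of finitely many processes. As an application, we treat mean–variance portfolio selection with a convex cone constraint and a random interest rate.

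**Key words.** Stochastic LQ control, cone constraint, multidimensional state, extended stochastic Riccati equation, generic well-posedness, mean–variance portfolio selection.

**AMS Subject Classifications.** 93E20, 60H10, 49N10, 91G10

## 1 Introduction

An LQ problem is usually regarded as solved once a Riccati equation delivers both an optimal feedback and the optimal cost. With random coefficients this is a backward stochastic differential equation (BSDE). It was derived by Bismut [2] and solved by Tang [19]; see also Kohlmann and Tang [13]. Sun, Xiong and Yong [18] later allowed indefinite weights. In all these works the control is unconstrained.

Hu and Zhou [11] showed that the method survives when the control is confined to a closed cone, convex or not, provided that the state is scalar. Their main result [11, Theorem 5.1] expresses the optimal feedback and cost through two ESREs, one for each sign of the state. This theory has been carried over to semimartingale markets [3], regime switching [9] and jumps [10], always with a scalar state.

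Hu and Zhou asked for a solution of the multidimensional problem and for the BSDEs associated with it. The recent paper [12] still records this as open. For convex constraints in several dimensions, the optimal control is known to exist and can be characterized by a forward–backward system with a projection [8] or by duality [4]. There is also a general viscosity theory for random value functions [17]. These descriptions do not provide a Riccati equation.

We propose such an equation, namely (8) below. Under boundedness of the data and uniform convexity of the cost, we prove the following. These assumptions cover both cases treated in [11] and allow indefinite weights.

1. For any closed cone and any dimension, every optimal control comes from a solution of the matrix ESRE (Theorem 4.1).
2. For a convex cone, the ESRE is uniquely solvable from every initial state and yields the optimal feedback and cost (Theorems 4.2 and 5.1).
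3. For any closed cone and a given initial state, a unique optimal control exists for all control weights outside a σ-porous set (Theorem 4.3). If the diffusion is uncontrolled and the state weights are nonnegative, a generic uniformly positive control weight gives unique solvability from all initial states at once (Theorem 4.4).

There are two differences from the scalar theory. First, existence for a nonconvex cone is only generic. Theorem 5.2 shows that it fails for some data whenever the cone is nonconvex and the dimension is at least two. Second, our ESRE is coupled to the state, and there is one solution for each initial direction. It is therefore less explicit than the scalar formula. Proposition 5.1 shows that a formula of the scalar type, built from finitely many processes, is impossible in general.

The main idea is to keep only the line on which the optimal control lies at each instant, and to solve the unconstrained problem on this moving line. This is related to the active-set description of deterministic constrained regulators [1]; see also [7]. The difficulty is to show that the resulting Riccati solution selects the correct ray of the whole cone, without convexity. We do so by a spike variation in the manner of Peng [16], followed by a feedback correction. In the scalar convex case, Li and Zheng [15] also obtained ESRE solutions from optimal processes.

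Penalizing the distance from an almost optimal point is the usual route to generic well-posedness [5, 20]; see [6] for linear perturbations. The perturbations used there leave the class of homogeneous LQ problems. Here only the control weight is changed.

Section 2 states the problem, and Section 3 introduces the matrix ESRE. Its solvability is studied in Section 4. Section 5 solves the LQ problem and contains the two counterexamples. Section 6 treats portfolio selection, and Section 7 lists remaining questions.

## 2 Problem Formulation

Let $W=(W_1,\dots,W_k)'$ be a Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. All processes are progressively measurable, and "a.e." refers to $dt\otimes d\mathbb P$ on $[0,T]\times\Omega$.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $M'$ for the transpose, $|M|$ for the Frobenius norm, and $a^\pm=\max\{\pm a,0\}$. The space $\mathcal H=L^2_{\mathcal F}(0,T;\mathbb R^m)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. On $L^\infty_{\mathcal F}(0,T;\mathbb S^m)$ we use the essential supremum $\|\cdot\|_\infty$ of the operator norm. The letter $c$ denotes positive constants that may change from line to line.

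For $x\in\mathbb R^n$ and $u\in\mathcal H$, the state and the cost are

$$dX=(AX+Bu)\,dt+\sum_{j=1}^k(C_jX+D_ju)\,dW_j,\qquad X(0)=x,\tag{1}$$

$$J(x,u)=E\Big[\int_0^T(X'QX+u'Ru)\,dt+X(T)'GX(T)\Big].\tag{2}$$

Let $\Gamma\subset\mathbb R^m$ be a nonempty closed set with $\alpha\Gamma\subset\Gamma$ for all $\alpha\ge0$. The admissible controls form the closed set $\mathcal U=\{u\in\mathcal H:u\in\Gamma\text{ a.e.}\}$. A control in $\mathcal U$ is *optimal* at $x$ if it attains

$$V(x)=\inf_{u\in\mathcal U}J(x,u).$$

The following assumptions are in force throughout.

**Assumption (A1).** The processes $A,B,C_j,D_j,Q,R$ and the $\mathcal F_T$-measurable matrix $G$ are bounded, and $Q,R,G$ are symmetric.

**Assumption (A2).** There is $\delta>0$ such that $J(0,u)\ge\delta\|u\|^2$ for all $u\in\mathcal H$.

Under (A1) we have $E\sup_t|X(t)|^2\le c(|x|^2+\|u\|^2)$, so $J$ is a bounded quadratic form on $\mathbb R^n\times\mathcal H$. Assumption (A2) holds in the matrix versions of the two cases of [11].

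*Standard case.* $Q\ge0$, $G\ge0$ and $R\ge cI$.

*Singular case.* $Q\ge0$, $R\ge0$, $G\ge cI$ and $\sum_jD_j'D_j\ge cI$.

The first is immediate. For the second, uniform positivity of $\sum_jD_j'D_j$ gives, for large $\kappa$ and all $y,v$,

$$\kappa|y|^2+2y'(Ay+Bv)+\sum_j|C_jy+D_jv|^2\ge c|v|^2.\tag{3}$$

Itô's formula for $\mathrm e^{\kappa t}|X|^2$ then yields $E|X(T)|^2\ge c\|u\|^2$.

## 3 Preliminaries

For $\mathbb S^n$-valued $P$ and $\Lambda=(\Lambda_1,\dots,\Lambda_k)$, put

$$\begin{aligned}
N&=R+\sum_jD_j'PD_j,\qquad S=B'P+\sum_jD_j'(PC_j+\Lambda_j),\\
L&=PA+A'P+Q+\sum_j(C_j'PC_j+\Lambda_jC_j+C_j'\Lambda_j),\\
H(v,y)&=v'Nv+2v'Sy,\qquad v\in\mathbb R^m,\ y\in\mathbb R^n.
\end{aligned}\tag{4}$$

The dependence on $(t,\omega,P,\Lambda)$ is suppressed. Define also

$$K(v)=\frac{vv'}{v'Nv}\quad(v\ne0),\qquad K(0)=0.\tag{5}$$

We consider BSDEs of the form

$$dP=-(L-S'KS)\,dt+\sum_j\Lambda_j\,dW_j,\qquad P(T)=G.\tag{6}$$

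The choice $K=N^{-1}$ gives the classical stochastic Riccati equation. We shall mainly take $K=K(u)$ for a process $u$. The associated gain is $\Theta=-KS$, and the closed-loop fundamental matrix solves

$$d\Psi=(A+B\Theta)\Psi\,dt+\sum_j(C_j+D_j\Theta)\Psi\,dW_j,\qquad\Psi(0)=I.\tag{7}$$

If $\int_0^T|\Theta|^2dt<\infty$ a.s., this linear equation has a unique continuous solution, which is invertible at all times.

**Definition 3.1** A solution $(P,\Lambda)$ of (6) is *regular* if $P$ is bounded and continuous, $\Lambda$ is square integrable, $N\ge\nu I$ for a constant $\nu>0$, and $E\int_0^T|\Theta\Psi|^2dt<\infty$.

The *matrix ESRE* from $x$ is the system

$$\begin{cases}
dP=-\Big[L-\dfrac{S'uu'S}{u'Nu}\,1_{\{u\ne0\}}\Big]dt+\sum_j\Lambda_j\,dW_j,\qquad P(T)=G,\\[2mm]
u(t)\in\operatorname{argmin}_{v\in\Gamma}H(v,X(t))\quad\text{a.e.}
\end{cases}\tag{8}$$

A *solution* is a quadruple $(X,u,P,\Lambda)$ satisfying (8), in which $u\in\mathcal U$, $X$ solves (1), and $(P,\Lambda)$ is regular.

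Only the direction of $X$ affects the first line of (8). Multiplying $(x,X,u)$ by a positive number leaves $(P,\Lambda)$ unchanged. Since $u$ minimizes $H(\cdot,X)$ along its own ray, $u'(Nu+SX)=0$. Hence every solution satisfies

$$u=\Theta X,\qquad X=\Psi x,\qquad\min_{v\in\Gamma}H(v,X)=-X'S'K(u)SX.\tag{9}$$

**Remark 3.1** Let $n=1$ and $x\ne0$. Then $\Psi>0$, so $X$ keeps the sign of $x$, and (9) gives

$$-S'K(u)S=\min_{v\in\Gamma}(v'Nv\pm2v'S)\qquad\text{for }\pm x>0.$$

The state disappears from the first line of (8), which becomes equation (8) or (9) of [11]. As another example, take any $n$, $m=1$ and $\Gamma=\mathbb R_+$. The nonlinear term is then $N^{-1}S'S\,1_{\{SX<0\}}$.

We use one result from the unconstrained theory.

**Lemma 3.1** *Under (A1) and (A2), equation (6) with $K=N^{-1}$ has a regular solution.*

*Proof:* See [18, Section 6], and [18, Section 9] for the statement with several Brownian motions. It gives a bounded $P$, a square-integrable $\Lambda$ and a uniformly positive $N$. It also identifies $\Theta\Psi y\in\mathcal H$ as the unconstrained optimal control from each $y$. The standard and singular cases go back to [19, 13]. ∎

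**Lemma 3.2** *Let $(P,\Lambda)$ solve (6), with $P$ bounded and with $\Lambda$ and $\Theta\Psi$ square integrable. Suppose that $K$ is bounded, symmetric and nonnegative, and that $KNK=K$. Set*

$$\varphi(z,w)=(w-\Theta z)'N(w-\Theta z)+2w'(N\Theta+S)z.\tag{10}$$

*The last term vanishes when $w$ is in the range of $K$. If $Z$ is the state for $(y,w)\in\mathbb R^n\times\mathcal H$, then*

$$E\Big[\int_t^T(Z'QZ+w'Rw)\,ds+Z(T)'GZ(T)\,\Big|\,\mathcal F_t\Big]
=Z(t)'P(t)Z(t)+E\Big[\int_t^T\varphi(Z,w)\,ds\,\Big|\,\mathcal F_t\Big].\tag{11}$$

*Moreover, for $x\in\mathbb R^n$, let $X=\Psi x$, $u=\Theta X$ and $\lambda=Nu+SX$. Then $\lambda\in\mathcal H$, $K\lambda=0$, and*

$$J(x+y,u+w)=x'P(0)x+2y'P(0)x+2\langle\lambda,w\rangle+J(y,w).\tag{12}$$

*Proof:* From $KNK=K$ we get $K(N\Theta+S)=0$ and $\Theta'N\Theta=S'KS$. This proves the assertions on the last term of (10) and on $K\lambda$. It also shows that

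$$\varphi(z,w)=w'Nw+2w'Sz+z'S'KSz.$$

By Itô's formula,

$$Z'PZ+\int_0^\cdot[Z'QZ+w'Rw-\varphi(Z,w)]\,ds$$

is therefore a local martingale, with integrands $Z'\Lambda_jZ+2Z'P(C_jZ+D_jw)$.

To show that it is a martingale, let $E_\tau$ denote conditional expectation at a stopping time $\tau\le T$. Taking traces in (6) gives

$$E_\tau\int_\tau^T\operatorname{tr}(S'KS)\,ds\le c+cE_\tau\int_\tau^T|\Lambda|\,ds.$$

Since $|S'KS|\le\operatorname{tr}(S'KS)$, Itô's formula for $|P|^2$ bounds $E_\tau\int_\tau^T|\Lambda|^2ds$ by an expression of the same form. By Young's inequality, $E_\tau\int_\tau^T|\Lambda|^2ds\le c$.

Let $Z^*(t)=\sup_{s\le t}|Z(s)|$. Integration by parts and optional projection yield

$$E\int_0^T|\Lambda|^2|Z|^2dt\le c|y|^2+E\int_0^T\Big(\int_t^T|\Lambda|^2ds\Big)\,d\big(Z^*(t)^2\big)\le cE\,Z^*(T)^2.$$

Thus $SZ\in\mathcal H$, and likewise $\lambda\in\mathcal H$. The stochastic integrands are bounded by $cZ^*(T)(|\Lambda||Z|+|Z|+|w|)$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give the martingale property, and (11) follows.

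Finally, $\varphi(X+Z,u+w)=\varphi(Z,w)+2\lambda'w$. Applying (11) at $t=0$ to $(x+y,u+w)$ and to $(y,w)$ gives (12). ∎

For a process $u$, let $e=u/|u|$ on $\{u\ne0\}$ and $e=0$ elsewhere. We call $e$ the *direction* of $u$, and we put

$$\mathcal H_u=\{ae:a\in L^2_{\mathcal F}(0,T;\mathbb R)\}.$$

**Lemma 3.3** *For every $u\in\mathcal H$, equation (6) with $K=K(u)$ has exactly one regular solution. For each $x$, the control $\Theta\Psi x$ is the unique minimizer of $J(x,\cdot)$ on $\mathcal H_u$.*

*Proof:* Consider the unconstrained problem with a scalar control, control coefficients $Be$ and $D_je$, and control weight $e'Re+1_{\{e=0\}}$. It satisfies (A1), and it satisfies (A2) with constant $\min\{\delta,1\}$. Its Riccati equation is (6) with $K=K(u)$. Lemma 3.1 provides a solution with $P$ bounded, $\Lambda$ and $\Theta\Psi$ square integrable, and $e'Ne\ge c$ on $\{e\ne0\}$. In particular, Lemma 3.2 applies to it.

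Let $\underline P$ be the solution of Lemma 3.1 for the original data. Apply (11) to $Z=\Psi y$ and $w=\Theta Z$, once with $P$ and once with $\underline P$. In the first case $\varphi=0$, and in the second $\varphi\ge0$. Hence $y'\Psi'(P-\underline P)\Psi y\ge0$ for all $y$. Since $\Psi$ is invertible, $P\ge\underline P$. So $N$ is uniformly positive, and the solution is regular.

If $\widetilde P$ is another regular solution, the same $w$ lies in the range of its matrix $K(u)$. The same comparison gives $P\ge\widetilde P$. By symmetry $P=\widetilde P$, and then the martingale integrands agree too.

The last assertion follows from (12) and (A2), because $\lambda'e=0$. ∎

**Remark 3.2** The condition on $\Theta\Psi$ in Definition 3.1 is automatic in the solution classes of [11]: $P\ge0$ in the standard case and $P\ge cI$ in the singular case. Indeed, for $Z=\Psi y$ and $w=\Theta Z$, the process $Z'PZ+\int_0^\cdot(Z'QZ+w'Rw)\,ds$ is then a nonnegative local martingale. In the standard case this bounds $E\int_0^T|w|^2dt$. In the singular case it bounds $E|Z(\tau)|^2$ over all stopping times, and (3) gives $w\in\mathcal H$ after localization.

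## 4 Existence of solutions to the matrix ESRE

We first show that optimal controls generate solutions of (8). We then treat convex and nonconvex cones separately.

### 4.1 Solutions Generated by Optimal Controls

With $\lambda=Nu+SX$, we shall repeatedly use the identity

$$H(v,X)-H(u,X)=2\lambda'(v-u)+(v-u)'N(v-u).\tag{13}$$

**Theorem 4.1** *Let $\Gamma$ be any closed cone, and let $u$ be optimal at $x$, with state $X$. There is exactly one pair $(P,\Lambda)$ such that $(X,u,P,\Lambda)$ solves (8).*

*Proof:* By Lemma 3.3, the only candidate is the regular solution of (6) with $K=K(u)$. We must prove the second line of (8). Let $e$ be the direction of $u$.

*Step 1: $u=\Theta X$.* For a bounded real process $\chi$, the control $(1+s\chi)u$ is admissible when $|s|$ is small. The derivative of $J(x,\cdot)$ at $u$ therefore vanishes in all directions $\chi u$, and these are dense in $\mathcal H_u$. By convexity of $J(x,\cdot)$, the control $u$ minimizes it on $\mathcal H_u$. Lemmas 3.2 and 3.3 give $X=\Psi x$, $u=\Theta X$ and $\lambda'e=0$.

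*Step 2: localization.* Fix $v\in\Gamma$ and set $g=H(v,X)-H(u,X)$. It suffices to prove $g\ge0$ a.e., since $v$ may then run through a countable dense subset of $\Gamma$. Suppose that $\{g<0\}$ has positive measure.

Introduce the finite measure and the continuous martingale

$$d\mu=|\Theta\Psi|^2\,dt\,d\mathbb P,\qquad \mathfrak m(t)=E\Big[\int_0^T|\Theta\Psi|^2ds\,\Big|\,\mathcal F_t\Big].$$

For $\kappa>\mathfrak m(0)$, let $\tau=\inf\{t:\mathfrak m(t)\ge\kappa\}\wedge T$. Fix $\kappa$ so large that

$$O=\{t\le\tau,\ \ g\le-1/\kappa,\ \ |\Lambda|+|u|+|\Psi|+|\Psi^{-1}|\le\kappa\}$$

has measure $\beta>0$. Divide $[0,T]$ into intervals of equal length $h$. For one of them, say $I_h$, the set $O_h=O\cap(I_h\times\Omega)$ has measure at least $\beta h/T$. The constants below do not depend on $h$.

*Step 3: a spike followed by feedback.* Put $f=(v-u)1_{O_h}$ and

$$\zeta(t)=\int_0^t\Psi^{-1}\Big[B-\sum_j(C_j+D_j\Theta)D_j\Big]f\,ds+\sum_j\int_0^t\Psi^{-1}D_jf\,dW_j.$$

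The integrands are uniformly bounded and vanish outside $O_h$. So $\zeta^*=\sup_t|\zeta(t)|$ is $\mathcal F_\tau$-measurable, and

$$E(\zeta^*)^4\le ch^2,\qquad\int(\zeta^*)^4\,d\mu=E[(\zeta^*)^4\mathfrak m(\tau)]\le ch^2.\tag{14}$$

Let $Z=\Psi\zeta$ and $w=\Theta Z+f$. Then $\|w\|^2\le ch$ by (14), and Itô's formula shows that $Z$ is the state for $(0,w)$. We have $\lambda'w=\lambda'f$ and

$$\varphi(Z,w)=f'Nf+2f'(N\Theta+S)Z.$$

The last term is at most $c\zeta^*1_{O_h}$ in absolute value. By (11) and (13),

$$2\langle\lambda,w\rangle+J(0,w)=E\int_0^Tg1_{O_h}\,dt+O(h^{3/2})\le-\frac{\beta h}{\kappa T}+O(h^{3/2}).\tag{15}$$

*Step 4: restoring the constraint.* The control $u+w$ need not be admissible. Define

$$r=-\Theta Z\ \text{ on }O_h,\qquad r=(|u|+e'\Theta Z)^-e\ \text{ outside }O_h.$$

The vector $\Theta Z$ is a multiple of $e$. Hence $u+w+r$ equals $v$ on $O_h$ and $(|u|+e'\Theta Z)^+e$ elsewhere, so it is admissible. For the same reason $\lambda'r=0$.

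By (14) and the Cauchy–Schwarz inequality,

$$\|r\|^2\le ch^2+\int(\zeta^*)^21_{\{|\Theta\Psi|\zeta^*>|u|\}}\,d\mu
\le ch^2+ch\,\mu\big(|\Theta\Psi|\zeta^*>|u|\big)^{1/2}.$$

Since $\Theta=0$ on $\{u=0\}$, we have $|u|>0$ $\mu$-almost everywhere. Also $\zeta^*\to0$ in $L^4(\mu)$ as $h\to0$. Consequently $\|r\|^2=o(h)$, and so $J(0,w+r)=J(0,w)+o(h)$.

Now (12) and (15) give

$$J(x,u+w+r)-J(x,u)=2\langle\lambda,w\rangle+J(0,w+r)\le-\frac{\beta h}{\kappa T}+o(h).$$

This contradicts optimality for small $h$. ∎

**Remark 4.1** The minimum condition in (8) does not follow from that of Peng [16]. His condition requires the right side of (13) to be nonnegative, with $N$ computed from the linear equation obtained by setting $K=0$ in (6).

For example, let $n=1$, $m=k=2$, and let $\Gamma$ be the union of the two nonnegative half-axes. Take

$$dX=-(u_1+\mathrm e^{T-t}u_2)\,dt+u_1\,dW_1+u_2\,dW_2,\qquad x=1,\qquad J=EX(T)^2.$$

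For $u=(X,0)'$ one finds $P=\mathrm e^{t-T}$ and $\lambda=(0,-X)'$. Peng's expression equals $(s-X)^2$ at both $v=(s,0)'$ and $v=(0,s)'$, so his condition holds. But (13) equals $2(P-1)X^2<0$ at $v=(0,X)'$ for $t<T$. Thus $u$ is not optimal.

### 4.2 Convex Cones

**Theorem 4.2** *If $\Gamma$ is convex, then (8) has exactly one solution from every $x\in\mathbb R^n$. Its component $u$ is the unique optimal control.*

*Proof:* The set $\mathcal U$ is closed and convex, and $J(x,\cdot)$ is continuous, convex and coercive. An optimal control therefore exists, and Theorem 4.1 gives a solution.

Take any solution. Its minimum condition and the convexity of $\Gamma$ give $\lambda'(v-u)\ge0$ for all $v\in\Gamma$. By (9) and (12),

$$J(x,\tilde u)-J(x,u)=2\langle\lambda,\tilde u-u\rangle+J(0,\tilde u-u)\ge\delta\|\tilde u-u\|^2,\qquad\tilde u\in\mathcal U.$$

So $u$ is the unique optimal control. It determines $X$ by (1) and $(P,\Lambda)$ by Lemma 3.3. ∎

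### 4.3 Arbitrary Cones

Fix $\Gamma$ and all data except $R$, and write $J_R$ and $V_R$ for the cost and the value. Let $\mathcal R$ be the open set of all $R\in L^\infty_{\mathcal F}(0,T;\mathbb S^m)$ that satisfy (A2).

The problem is *well posed* at $(R,x)$ if every minimizing sequence in $\mathcal U$ converges in $\mathcal H$. It then has a unique optimal control.

A subset $F$ of a Banach space is *porous* if there are $\alpha,\rho_0>0$ with the following property. For each $R\in F$ and $\rho\in(0,\rho_0)$, some ball of radius $\alpha\rho$, centered within distance $\rho$ of $R$, misses $F$. A countable union of porous sets is *σ-porous*. Such a set is meager, so its complement is dense.

**Theorem 4.3** *Let $\Gamma$ be any closed cone.*

*(a) For each $x$, the set of $R\in\mathcal R$ for which the problem is not well posed at $(R,x)$ is σ-porous.*

*(b) For every $R\in\mathcal R$ outside a single σ-porous set, the problem is well posed for all $x$ in a dense $G_\delta$ subset of $\mathbb R^n$.*

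*Whenever the problem is well posed, (8) has a solution whose component $u$ is the unique optimal control.*

*Proof:* The last sentence follows from Theorem 4.1. Put

$$\varpi(R,x)=\inf_{\eta>0}\operatorname{diam}\{u\in\mathcal U:J_R(x,u)\le V_R(x)+\eta\}.$$

Well-posedness is equivalent to $\varpi(R,x)=0$.

(a) For $l\in\mathbb N$, let $\mathcal R_l$ consist of those $R$ with $\|R\|_\infty\le l$ that satisfy (A2) with $\delta=1/l$. It suffices to show that

$$F=\{R\in\mathcal R_l:\varpi(R,x)\ge\varepsilon\}$$

is porous for each $l$ and each $\varepsilon>0$. In this part the constants depend only on $l$, $x$ and the fixed data.

Any $\widetilde R$ within distance $1/(2l)$ of $\mathcal R_l$ satisfies

$$J_{\widetilde R}(x,u)\ge J(x,0)-c\|u\|+\|u\|^2/(2l).$$

Hence there is a constant $b$ such that $J_{\widetilde R}(x,u)\le V_{\widetilde R}(x)+1$ implies $\|u\|^2\le b$.

Take $R\in F$, $\rho<1/(4l)$ and $\alpha\in(0,1)$. Choose $\bar u\in\mathcal U$ with $J_R(x,\bar u)\le V_R(x)+\alpha\rho$. Let $e$ be its direction, and set

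$$R_1=R+\rho(I-ee').$$

This change does not affect the cost of $\bar u$.

Let $\|\widetilde R-R_1\|_\infty\le\alpha\rho$, and let $u\in\mathcal U$ satisfy $J_{\widetilde R}(x,u)\le V_{\widetilde R}(x)+\alpha\rho$. Write $u=ae+u^\perp$ with $a=e'u$. Then

$$\begin{aligned}
J_R(x,u)+\rho\|u^\perp\|^2=J_{R_1}(x,u)&\le J_{\widetilde R}(x,\bar u)+(b+1)\alpha\rho\\
&\le V_R(x)+(2b+2)\alpha\rho.
\end{aligned}$$

It follows that

$$\|u^\perp\|^2\le c\alpha,\qquad J_R(x,u)\le V_R(x)+c\alpha.\tag{16}$$

We next show that the midpoint of $u$ and $\bar u$ is close to $\mathcal U$. Define

$$\hat u=\frac{a+|\bar u|}{2}\,e\ \text{ if }a+|\bar u|\ge0,\qquad
\hat u=\frac{a+|\bar u|}{2a}\,u\ \text{ otherwise.}$$

In the second case the coefficient of $u$ lies in $(0,\frac12]$. In both cases $\hat u\in\Gamma$ and $|\hat u-\frac12(u+\bar u)|\le\frac12|u^\perp|$. Since $J_R(x,\cdot)$ is Lipschitz on bounded sets, (16) gives

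$$J_R\Big(x,\frac{u+\bar u}2\Big)\ge V_R(x)-c\sqrt\alpha.$$

By the parallelogram identity,

$$\frac{\|u-\bar u\|^2}{4l}\le J_R\Big(0,\frac{u-\bar u}2\Big)
=\frac{J_R(x,u)+J_R(x,\bar u)}2-J_R\Big(x,\frac{u+\bar u}2\Big)\le c\sqrt\alpha.$$

Thus $\varpi(\widetilde R,x)\le c\alpha^{1/4}$. Choose $\alpha$, independently of $R$ and $\rho$, so that this is less than $\varepsilon$. The ball of radius $\alpha\rho$ about $R_1$ then misses $F$.

(b) Near a given $(R,x)$, all controls with cost within $1$ of the value lie in one ball of $\mathcal H$. On that ball the cost is continuous in $(R,x)$, uniformly in the control. So $\varpi$ is upper semicontinuous, and $\{x:\varpi(R,x)=0\}$ is a $G_\delta$ set. Apply (a) to a countable dense set of initial states. ∎

When the control does not enter the diffusion, all initial states can be handled together. Let $\mathcal R_+$ be the open set of bounded, uniformly positive definite weights.

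**Theorem 4.4** *Let $\Gamma$ be any closed cone, and suppose that $D_j=0$ for all $j$, $Q\ge0$ and $G\ge0$.*

*(a) For every $R\in\mathcal R_+$, the control of any solution of (8) is optimal.*

*(b) There is a dense $G_\delta$ set $\mathcal G\subset\mathcal R_+$, depending only on $B$ and $\Gamma$, such that for $R\in\mathcal G$ and every $x\in\mathbb R^n$, equation (8) has exactly one solution.*

*Proof:* (a) Here $N=R$ and $J(0,w)\ge\langle Rw,w\rangle$. For $\tilde u\in\mathcal U$, (12) and (13) give

$$J(x,\tilde u)-J(x,u)\ge E\int_0^T[H(\tilde u,X)-H(u,X)]\,dt\ge0.$$

(b) For a positive definite $M\in\mathbb S^m$ and $q\in\mathbb R^m$, write

$$H^*(M,q)=\min_{v\in\Gamma}(v'Mv+2v'q).$$

Take $\mathcal G$ from Lemma 4.1, which is proved next, and let $R\in\mathcal G$. By (a) and Theorem 4.1, it suffices to show that there is a unique optimal control.

The functional $\Phi(u)=J(x,u)-\langle Ru,u\rangle$ is convex, continuous and nonnegative. Let $\mathcal C\subset\mathcal H\times\mathbb R$ be the closed convex hull of $\{(u,\langle Ru,u\rangle):u\in\mathcal U\}$. Every $(u,s)\in\mathcal C$ satisfies $s\ge c\|u\|^2$. Hence $s+\Phi(u)$ attains its minimum over $\mathcal C$ at some $(\bar u,\bar s)$, and this minimum is at most $V(x)$.

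Let $\bar X$ be the state for $(x,\bar u)$, and solve the linear BSDE

$$dY=-\Big(A'Y+\sum_jC_j'Z_j+Q\bar X\Big)dt+\sum_jZ_j\,dW_j,\qquad Y(T)=G\bar X(T).$$

By Itô's formula, $\nabla\Phi(\bar u)=2q$ with $q=B'Y$. By Lemma 4.1, the minimum $H^*(R,q)$ is attained a.e. at a single point $u^*$. This point is measurable and satisfies $|u^*|\le c|q|$, so $u^*\in\mathcal U$.

The first-order condition says that $(\bar u,\bar s)$ minimizes $s+2\langle q,u\rangle$ over $\mathcal C$. Therefore, for $p\in\mathcal H$ and $\theta\ge0$,

$$\bar s+2\langle q+\theta p,\bar u\rangle\ge E\int_0^TH^*(R,q+\theta p)\,dt,$$

with equality at $\theta=0$. Since the minimizer is unique, $H^*(R,\cdot)$ has derivative $2u^*$ at $q$. For $\theta\le1$ its difference quotients are bounded by $c(|q|+|p|)|p|$. Differentiating at $\theta=0$ gives $\langle p,\bar u\rangle\ge\langle p,u^*\rangle$ for all $p$.

Thus $\bar u=u^*$ and $\bar s=\langle Ru^*,u^*\rangle$, so $u^*$ is optimal. Finally, convexity of $\Phi$ gives, for $u\in\mathcal U$,

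$$J(x,u)-J(x,u^*)\ge E\int_0^T[u'Ru+2u'q-H^*(R,q)]\,dt.$$

The right side is positive unless $u=u^*$ a.e. ∎

**Lemma 4.1** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal R_+$, depending only on $B$ and $\Gamma$, with the following property. If $R\in\mathcal G$ and $Y$ is an $\mathbb R^n$-valued Itô process with square-integrable drift and diffusion, then the minimizer in $H^*(R,B'Y)$ is unique a.e.*

*Proof:* Let $d(M,q)$ be the smaller of $1$ and the diameter of the set of minimizers in $H^*(M,q)$. This set is locally bounded and has a closed graph, so $d$ is upper semicontinuous. Choose Lipschitz functions $d_i$ on $\mathbb S^m\times\mathbb R^m$, with values in $[0,1]$, that decrease to $d$ on $\{M>0\}$.

For fixed $q$, we have $d(M,q)=0$ for Lebesgue-almost every $M>0$. Indeed, $H^*(\cdot,q)$ is concave, and $vv'$ is a supergradient for each minimizer $v$. At a point of differentiability the minimizers therefore agree up to sign. Two nonzero vectors $\pm v$ cannot both minimize, since the average of their values is $v'Mv>0\ge H^*(M,q)$.

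Let $\mathcal K_l$ be the closed ball of radius $l$ in the Sobolev space $H^{1/4}(0,T;\mathbb R^n)$. It is compact in $L^2(0,T;\mathbb R^n)$. Define

$$\Delta_{l,i}(R)=E\max_{y\in\mathcal K_l}\int_0^Td_i(R,B'y)\,dt,\qquad\Delta_l=\inf_i\Delta_{l,i}.$$

Each $\Delta_{l,i}$ is Lipschitz, so the sets $\{\Delta_l<\varepsilon\}$ are open in $\mathcal R_+$.

To see that they are dense, fix $R\in\mathcal R_+$. Choose a $1$-periodic Borel function $r:\mathbb R\to\mathbb S^m$ that carries Lebesgue measure on $[0,1]$ to the uniform law on an arbitrarily small ball about $0$. Put $R_j(t)=R(t)+r(jt)$. For fixed $\omega$, $y$ and $i$,

$$\int_0^Td_i(R_j,B'y)\,dt\ \longrightarrow\ \int_0^T\!\!\int_0^1d_i\big(R(t)+r(s),B(t)'y(t)\big)\,ds\,dt\qquad(j\to\infty).$$

This is clear if $R$ and $B'y$ are step functions, and it follows in general by $L^1$ approximation. The convergence is uniform in $y\in\mathcal K_l$, by equicontinuity.

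As $i\to\infty$, the double integral decreases to $0$, because $d(\cdot,q)=0$ almost everywhere for each $q$. By Dini's theorem this convergence is also uniform on $\mathcal K_l$. Dominated convergence now gives $\Delta_l(R_j)\to0$, which proves density. By Baire's theorem, $\mathcal G=\bigcap_l\{\Delta_l=0\}$ is a dense $G_\delta$ set.

For $R\in\mathcal G$, almost surely $\int_0^Td(R,B'y)\,dt=0$ for all $y\in H^{1/4}$ simultaneously. It remains to check that the paths of $Y$ lie in $H^{1/4}$. For $s<t$ we have $E|Y(t)-Y(s)|^2\le\int_s^t\psi$ with $\psi\in L^1(0,T)$. Hence

$$E\int_0^T\!\!\int_0^T\frac{|Y(t)-Y(s)|^2}{|t-s|^{3/2}}\,ds\,dt\le c\int_0^T\psi(t)\,dt<\infty.\qquad∎$$

## 5 Solution to the LQ problem

We can now state the multidimensional counterpart of [11, Theorem 5.1].

**Theorem 5.1** *Assume (A1) and (A2), and let $n\ge1$ and $x\in\mathbb R^n$.*

*(i) Let $\Gamma$ be convex, and let $(P,\Lambda)$ belong to the unique solution of (8) from $x$. Under the feedback*

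$$u^*(t)=\xi(t,X(t)),\qquad\xi(t,y)=\operatorname{argmin}_{v\in\Gamma}\{v'N(t)v+2v'S(t)y\},\tag{17}$$

*equation (1) has a unique continuous solution. The resulting control is the unique optimal control, and*

$$V(x)=x'P(0)x.\tag{18}$$

*Moreover, $|V(y)-y'P(0)y|\le c|y-x|^2$ for all $y$, with $c$ independent of $x$ and $y$.*

*(ii) Let $\Gamma$ be any closed cone, and suppose that an optimal control exists at $x$, as it does for the generic weights of Theorems 4.3(a) and 4.4(b). Then $V(x)$ is the minimum of $x'P(0)x$ over the solutions of (8). The optimal controls are exactly the feedbacks $u=\Theta X$ of the minimizing solutions. Each minimizing solution satisfies*

$$V(y)\le y'P(0)y+o(|y-x|^2)\qquad(y\to x).$$

*(iii) Let $\Gamma$ be any closed cone. For every sufficiently small $\varepsilon>0$, there is a weight $R_\varepsilon$ with $\|R_\varepsilon-R\|_\infty\le\varepsilon$ for which (8) has a solution $(X_\varepsilon,u_\varepsilon,P_\varepsilon,\Lambda_\varepsilon)$ satisfying*

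$$|x'P_\varepsilon(0)x-V(x)|\le c\varepsilon,\qquad J(x,u_\varepsilon)\le V(x)+c\varepsilon.$$

*Here $J$ and $V$ refer to the original weight, and $c$ does not depend on $\varepsilon$.*

*Proof:* By (9) and (12), every solution of (8) has $u=\Theta X$ and $J(x,u)=x'P(0)x$.

(i) Theorem 4.2 gives optimality and (18). It also gives a solution of the closed-loop equation. Adding the variational inequalities for $\xi(t,y_1)$ and $\xi(t,y_2)$, we find

$$|\xi(t,y_1)-\xi(t,y_2)|\le\nu^{-1}|S(t)||y_1-y_2|.$$

Let $X_1,X_2$ be two closed-loop solutions. For large $c$, the process

$$\exp\Big(-c\int_0^t(1+|S|^2)\,ds\Big)|X_1(t)-X_2(t)|^2$$

is a nonnegative local supermartingale starting from $0$. Hence $X_1=X_2$.

For the estimate, note that $\langle\lambda,w\rangle\ge0$ whenever $u+w\in\mathcal U$, and that $J(z,w)\ge-c|z|^2$ by (A2). Using (12), with $w=0$ for the upper bound, we get

$$-c|z|^2\le V(x+z)-x'P(0)x-2z'P(0)x\le J(z,0)\le c|z|^2.$$

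By Lemma 3.3, $z'P(0)z=\min_{w\in\mathcal H_u}J(z,w)$ lies between the same bounds. Take $z=y-x$.

(ii) The first two assertions follow from Theorem 4.1 and the first sentence of this proof. For the last, let $e$ be the direction of $u$, and put $r=(e'\Theta\Psi y)^-e$. The control $\Theta\Psi y+r$ is admissible. By (12), applied with base point $y$, its cost from $y$ is $y'P(0)y+J(0,r)$.

Since $e'\Theta\Psi y=|u|+e'\Theta\Psi(y-x)$, we have

$$\|r\|^2\le|y-x|^2\,\mu\big(|\Theta\Psi||y-x|>|u|\big)=o(|y-x|^2),$$

where $\mu$ is the measure used in the proof of Theorem 4.1.

(iii) By Theorem 4.3(a), choose $R_\varepsilon$ within distance $\varepsilon$ of $R$ for which the problem is well posed at $x$. Take the solution generated by its optimal control. As in the proof of that theorem, almost optimal controls for $R$ and for $R_\varepsilon$ lie in a fixed ball of $\mathcal H$. On this ball the two costs differ by at most $c\varepsilon$, which gives both estimates. ∎

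For $n=1$, Hu and Zhou obtain an optimal control for every closed cone and all standard or singular data. The next theorem shows that this is special to dimension one.

**Theorem 5.2** *Let $n\ge2$, and let $\Gamma$ be a closed cone. The following are equivalent:*

*(a) $\Gamma$ is convex;*

*(b) an optimal control exists for all standard data and all $x$;*

*(c) equation (8) has a solution for all standard data and all $x$.*

*If $\Gamma$ is not convex, then (b) and (c) fail for some constant deterministic data.*

*Proof:* Theorem 4.2 shows that (a) implies (b) and (c). For the converse we use the classical chattering mechanism. We may take $n=2$, since further coordinates can be left uncontrolled.

Choose $a,b\in\Gamma$ whose midpoint $v_0$ is not in $\Gamma$. They are linearly independent, as otherwise $v_0$ would be a nonnegative multiple of one of them. Let $\Pi$ be the orthogonal projection onto $\{a,b\}^\perp$. Define $B$ by

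$$Ba=(1,0)',\qquad Bb=(0,1)',\qquad B\Pi=0,$$

and put $z_0=Bv_0$. If $v\in\Gamma$ and $Bv=z_0$, then $|\Pi v|=|v-v_0|\ge\operatorname{dist}(v_0,\Gamma)>0$. So, for $R=I+\kappa\Pi$ with $\kappa$ large,

$$v\in\Gamma,\ Bv=z_0\quad\Longrightarrow\quad v'Rv>\tfrac12(|a|^2+|b|^2).\tag{19}$$

Let $g(z)$ be the infimum of $\sum_i\theta_iv_i'Rv_i$ over finite convex combinations with $v_i\in\Gamma$ and $\sum_i\theta_iBv_i=z$. The function $g$ is convex, positively homogeneous of degree two, and finite on $\mathbb R^2_+$. It satisfies

$$g(z)\ge|z|^2/|B|^2,\qquad g(z_0)\le\tfrac12(|a|^2+|b|^2).$$

As $z_0$ is interior to $\mathbb R^2_+$, there is a subgradient $2p$ of $g$ at $z_0$. Homogeneity gives $p'z_0=g(z_0)>0$. Set

$$Q=G=\frac{pp'}{p'z_0}+I-\frac{z_0z_0'}{|z_0|^2},\qquad A=C_j=0,\qquad D_j=0,\qquad x=-z_0.$$

Then $Q>0$ and $Qz_0=p$.

For $u\in\mathcal U$, write $X(t)=-\mathrm e^{-t}z_0+Z(t)$, so that $Z(0)=0$. We have

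$$\begin{aligned}
g(Bu)&\ge\mathrm e^{-2t}g(z_0)+2\mathrm e^{-t}p'\dot Z,\\
X'QX&=\mathrm e^{-2t}g(z_0)-2\mathrm e^{-t}p'Z+Z'QZ.
\end{aligned}$$

The terms linear in $Z$ integrate to $2\mathrm e^{-T}p'Z(T)$, which cancels against the terminal cost. Therefore

$$J(x,u)\ge g(z_0)+E\int_0^T[Z'QZ+u'Ru-g(Bu)]\,dt,$$

and both $Z'QZ$ and $u'Ru-g(Bu)$ are nonnegative.

Take a convex combination that nearly attains $g(z_0)$. Use the control $\mathrm e^{-t}v_i$ during a fraction $\theta_i$ of each interval of a fine partition. As the mesh tends to zero, $Z\to0$ uniformly, and the control cost tends to $\int_0^T\mathrm e^{-2t}dt\,\sum_i\theta_iv_i'Rv_i$. Hence $V(x)=g(z_0)$.

An optimal control would thus have $Z=0$ and $u'Ru=g(Bu)$ a.e. Then $v=\mathrm e^tu(t)$ would contradict (19). So no optimal control exists. By Theorem 4.4(a), equation (8) has no solution either. ∎

The scalar value function is a linear function of two processes $P_\pm(t)$, and the unconstrained one is a linear function of $n(n+1)/2$ processes. Nothing of this kind holds in general, even for a single nonnegative input. Below, $V(1,\cdot)$ is the conditional optimal cost from time $1$, viewed as a random element of the space $C(S^1)$ of continuous functions on the unit circle.

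**Proposition 5.1** *There are standard data with $n=2$, $m=k=1$, $\Gamma=\mathbb R_+$ and $T=2$ such that*

$$\mathbb P\big(V(1,\cdot)\in\mathcal S\big)=0$$

*for every set $\mathcal S\subset C(S^1)$ of finite Hausdorff dimension. In particular, $V(1,\cdot)$ is not a deterministic, locally Lipschitz function of any finite-dimensional random vector.*

*Proof:* Take $A=C_1=Q=0$, $D_1=0$, $R=1$ and $G=I$. Let $\eta_1,\eta_2,\dots$ be independent, $\mathcal F_1$-measurable and uniform on $[0,1]$. Let $I_i\subset[1,2]$ be disjoint intervals of length $2^{-i}$, and let $b_i=(\cos(1/i),\sin(1/i))'$. Set $B=\sqrt{\eta_i}\,b_i$ on $I_i$ and $B=0$ elsewhere.

Given $\mathcal F_1$, the remaining problem is deterministic, so

$$V(1,y)=\min_{u\ge0}\Big\{\int_1^2u^2\,dt+\Big|y+\int_1^2Bu\,dt\Big|^2\Big\}\ge\frac{|y|^2}2.$$

Maximizing separately over the terminal state and the control gives

$$F(p):=\sup_y\{2p'y-V(1,y)\}=|p|^2+\sum_i2^{-i}\eta_i\big((b_i'p)^-\big)^2.$$

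By homogeneity, we also have $F(p)=\max_{|y|=1}((p'y)^+)^2/V(1,y)$. So each $F(p)$ is a Lipschitz functional of $V(1,\cdot)$ on the set $\{f\in C(S^1):f\ge\frac12\}$.

Let $p_i$ be a unit vector orthogonal to $b_i$. Then $\inf_{j\ne i}|b_j'p_i|>0$. For small $|s|$, the function $F(p_i+sb_i)$ is therefore a quadratic polynomial in $s$ plus $2^{-i}\eta_i(s^-)^2$. For a small deterministic $h_i>0$, its third difference at $s=-2h_i,-h_i,0,h_i$ equals $-2^{-i}h_i^2\eta_i$.

Hence, for every $d$, the vector $(\eta_1,\dots,\eta_d)$ is a deterministic Lipschitz function of $V(1,\cdot)$. If $d$ exceeds the dimension of $\mathcal S$, this function maps $\mathcal S\cap\{f\ge\frac12\}$ to a Lebesgue-null subset of $\mathbb R^d$. The vector is uniform on $[0,1]^d$, so the probability in question is zero. The last assertion holds because locally Lipschitz maps do not increase Hausdorff dimension. ∎

For a convex cone, finitely many equations do suffice approximately. Apply the estimate in Theorem 5.1(i) on a $\sqrt\varepsilon$-net of the unit sphere. It shows that $O(\varepsilon^{-(n-1)/2})$ solutions of (8) determine $V(y)$ for all $y$, with error at most $c\varepsilon|y|^2$.

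## 6 Application to a mean–variance portfolio selection problem

In [11] the interest rate is deterministic, which allows the target to be absorbed into a scalar state. With a two-dimensional state this restriction is unnecessary. Let the wealth satisfy

$$dX_1=(rX_1+b'u)\,dt+u'\sigma\,dW,\qquad X_1(0)=x_0.$$

The interest rate $r$, the excess return $b$ and the $m\times k$ volatility $\sigma$ are bounded random processes, and $\sigma\sigma'\ge cI$. Let $\Gamma$ be a closed convex cone, such as the no-shorting cone $\mathbb R^m_+$. We minimize $\operatorname{Var}X_1(T)$ over $u\in\mathcal U$ subject to $EX_1(T)=z$. Existence and duality for problems of this kind were studied in [14]; our aim is a Riccati formula.

Adjoin a constant coordinate $X_2\equiv\gamma$, and take

$$Q=0,\qquad R=0,\qquad G=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad x=(x_0,\gamma)'.$$

Then $J(x,u)=E(X_1(T)-\gamma)^2$. When $x=0$ this equals $E|X(T)|^2$, so (A2) follows from (3). Write $\sigma_j$ for the $j$th column of $\sigma$.

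**Theorem 6.1** *Let $z$ be an interior point of the interval $\{EX_1(T):u\in\mathcal U\}$. There is $\gamma\in\mathbb R$ such that the solution of (8) from $x=(x_0,\gamma)'$ satisfies*

$$z=\gamma-(P(0)x)_2.\tag{20}$$

*For any such $\gamma$, the unique portfolio of least variance with mean $z$ is*

$$u^*=\operatorname{argmin}_{v\in\Gamma}\Big\{P_{11}|\sigma'v|^2+2v'\Big[b\,(PX)_1+\sum_j\sigma_j(\Lambda_jX)_1\Big]\Big\},$$

*and its variance is $x'P(0)x-(\gamma-z)^2$.*

*Proof:* The displayed feedback is (17) for the present data. Use (12) with $w=0$ and $y=(0,s)'$, and compare the terms linear in $s$. This gives

$$(P(0)x)_2=\gamma-EX_1(T).$$

Thus (20) says exactly that the optimal control from $x$ has mean $z$.

For an attainable mean $\tilde z$, let $\psi(\tilde z)$ be the least value of $EX_1(T)^2$ among portfolios with that mean. It is attained, by coercivity and convexity, and $\psi$ is convex. Let $2\gamma$ be a subgradient of $\psi$ at $z$. A portfolio attaining $\psi(z)$ minimizes $EX_1(T)^2-2\gamma EX_1(T)$ over $\mathcal U$. It is therefore the unique optimal control from $(x_0,\gamma)'$, and (20) holds.

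Finally, every portfolio with mean $z$ has variance $J(x,u)-(\gamma-z)^2$. The remaining assertions follow from Theorem 5.1(i). ∎

## 7 Concluding Remarks

The two scalar ESREs correspond to the two points of the unit sphere of $\mathbb R$. In dimension $n$ they become the matrix equation (8), taken once for each initial direction. For bounded data and a uniformly convex cost, this equation describes every optimal control under any closed cone constraint, and it is uniquely solvable when the cone is convex.

Two questions remain for nonconvex cones when the control enters the diffusion. We have not shown that every solution of (8) is optimal, which is why Theorem 5.1(ii) takes a minimum over solutions. We also do not know whether a generic control weight gives existence at every initial state, as it does in Theorem 4.4.

## References

[1] A. Bemporad, M. Morari, V. Dua and E.N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* **38** (2002), 3–20.

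[2] J.M. Bismut. Linear quadratic optimal stochastic control with random coefficients. *SIAM J. Control Optim.* **14** (1976), 419–444.

[3] C. Czichowsky and M. Schweizer. Cone-constrained continuous-time Markowitz problems. *Ann. Appl. Probab.* **23** (2013), 764–810.

[4] E.J.C. Dela Vega and H. Zheng. Duality method for multidimensional nonsmooth constrained linear convex stochastic control. *J. Optim. Theory Appl.* **199** (2023).

[5] R. Deville and J.P. Revalski. Porosity of ill-posed problems. *Proc. Amer. Math. Soc.* **128** (2000), 1117–1124.

[6] A. Domínguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418.

[7] W.P. Heemels, S. van Eijndhoven and A.A. Stoorvogel. Linear quadratic regulator problem with positive controls. *Internat. J. Control* **70** (1998), 551–578.

[8] Y. Hu, J. Huang and X. Li. Linear quadratic mean field game with control input constraint. *ESAIM Control Optim. Calc. Var.* **24** (2018), 901–919.

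[9] Y. Hu, X. Shi and Z.Q. Xu. Constrained stochastic LQ control with regime switching and application to portfolio selection. *Ann. Appl. Probab.* **32** (2022), 426–460.

[10] Y. Hu, X. Shi and Z.Q. Xu. Comparison theorems for multidimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control. *SIAM J. Control Optim.* (2025).

[11] Y. Hu and X.Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optim.* **44** (2005), 444–466.

[12] Z. Huang, G. Shao, L. Wang and Q. Zhang. A two-sided monotone iteration for extended stochastic Riccati equations: convergence and stability. arXiv:2608.07977.

[13] M. Kohlmann and S. Tang. Multidimensional backward stochastic Riccati equations and applications. *SIAM J. Control Optim.* **41** (2003), 1696–1721.

[14] C. Labbé and A.J. Heunis. Convex duality in constrained mean-variance portfolio optimization. *Adv. in Appl. Probab.* **39** (2007), 77–104.

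[15] Y. Li and H. Zheng. Constrained quadratic risk minimization via forward and backward stochastic differential equations. *SIAM J. Control Optim.* **56** (2018), 1130–1153.

[16] S. Peng. A general stochastic maximum principle for optimal control problems. *SIAM J. Control Optim.* **28** (1990), 966–979.

[17] J. Qiu. Existence and uniqueness of viscosity solutions for stochastic Hamilton–Jacobi–Bellman equations. arXiv:2610.10806.

[18] J. Sun, J. Xiong and J. Yong. Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls. *Ann. Appl. Probab.* **31** (2021), 460–499. Section numbers refer to arXiv:1809.00261.

[19] S. Tang. General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations. *SIAM J. Control Optim.* **42** (2003), 53–75.

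[20] A.J. Zaslavski. Generic existence of solutions of nonconvex optimal control problems. *Abstr. Appl. Anal.* **2005** (2005), 375–421.
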